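\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\eps{\varepsilon}
\def\ba{\bar\alpha}
\def\mP{\mathcal P}
\def\KL{\mathrm{KL}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\tr{\mathrm{tr}}

\title{Global Convergence of Semi-Supervised EM for\\ Two-Class Gaussian Mixtures with Rare Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many labels make the EM algorithm converge from every initial value for a two-class Gaussian mixture with a rare class. The mixing probability $\alpha$, both means and both covariance matrices are unknown, and no separation is assumed. For the population algorithm, the worst-case threshold as $\alpha\to0$ is exactly one half of the data. If the labeled share exceeds one half and $\alpha$ is below a level that depends only on that share, the true parameter is the only fixed point, in every dimension. If the share is below one half, then for every $\alpha$ some high-dimensional mixture has an attracting local maximum that misclassifies almost every observation. We then cap the total posterior mass of the rare class in the E-step, which requires a small known upper bound on $\alpha$. The capped population algorithm converges globally for any positive labeled share once the cap is small enough, and the share that it needs is only a positive power of the cap. For each fixed model satisfying these conditions, the sample algorithms reach the maximum likelihood estimator from every initial value when the sample is large.
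\end{abstract}

\noindent\textbf{Keywords:} Rare Events Data, Gaussian Mixture Model, EM Algorithm, Global Convergence, Semi-Supervised Learning

\section{Introduction}

Rare events data consist of a feature vector $X\in\mathbb R^p$ and a binary response $Y$ for which $\alpha=P(Y=1)$ is very small. Fraudulent transactions and diseased pixels in a medical image are typical cases. Following Wang (2020), rarity is modeled by letting $\alpha\to0$. Features are usually cheap and responses expensive, so it is natural to fit a Gaussian mixture model (GMM) to partially labeled data by the Expectation-Maximization (EM) algorithm of Dempster et al.\ (1977).

Without labels, EM is slow when one class is rare (Naim and Gildea, 2012). Li et al.\ (2024) explained this through the Jacobian of the EM map at the true parameter, which acquires an eigenvalue near one as $\alpha\to0$. They proposed the Mixed EM (MEM) algorithm, which uses $\kappa$ labeled observations per unlabeled one, and found that the limiting Jacobian is damped by the factor $(1+\kappa)^{-1}$. Their analysis is local. It leaves open whether MEM reaches the right solution, and how large $\kappa$ must be for that to happen.

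Existing global theory does not answer this question. Xu et al.\ (2016) and Daskalakis et al.\ (2017) treat two equally weighted components with a known common covariance. Balanov and Bendory (2026) allow free weights and many components, in one dimension with a known variance. Zhou et al.\ (2025) treat over-parameterized gradient EM for well-separated components with identity covariance. Bing et al.\ (2025) estimate a common covariance, but need separation and a good initial value. Spurious local maxima are a real obstacle in general (Jin et al., 2016). With labels, the closest works are Sula and Zheng (2022) and Wang et al.\ (2023), whose convergence guarantees are local or concern a symmetric mixture with known covariance. We know of no earlier global guarantee for EM, with or without labels, that holds in every dimension without separation when the weight, the means and two unequal covariances are all estimated.

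We make two contributions, both for the model of Li et al.\ (2024) and both stated first for the population algorithm. First, we find the labeling threshold of MEM in the limit $\alpha\to0$. In the worst case over dimensions and Gaussian pairs, it is exactly $\kappa=1$. Second, we show that a one-line change removes this threshold. When a small upper bound $\ba\ge4\alpha$ is known, we cap the total posterior mass of the rare class at $\ba$. A labeled share of order $\ba^{\,c}$ then suffices, for an absolute constant $c>0$, while a share of order $\ba$ is necessary. Thus, with a cap proportional to $\alpha$, a rarer event needs a \emph{smaller} labeled share for global convergence.

Section 2 treats MEM, and Section 3 treats the capped algorithm and finite samples. Section 4 presents the example behind both lower bounds. Section 5 concludes. The proofs are collected in the Appendix.

\section{The Labeling Threshold}

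\subsection{Problem Setup}

Let $\gamma_0$ and $\gamma_1$ be the densities of $X$ given $Y=0$ and $Y=1$. They are arbitrary nondegenerate Gaussian densities on $\mathbb R^p$, and they may coincide. Write
\[
g_0=(1-\alpha)\gamma_0,\qquad g_1=\alpha\gamma_1,\qquad g=g_0+g_1 .
\]
A candidate parameter is $\theta=(w,\mu_0,\Sigma_0,\mu_1,\Sigma_1)$, with $0<w<1$ and $\Sigma_0,\Sigma_1$ positive definite. The true parameter is $\theta^\circ$. Let $\phi_j$ be the $N(\mu_j,\Sigma_j)$ density, and set
\[
w_0=1-w,\qquad f_0=w_0\phi_0,\qquad f_1=w\phi_1,\qquad \ell=\log(\phi_1/\phi_0).
\]
We observe $N$ unlabeled and $m$ labeled observations, drawn independently from this model, with $m/N\to\kappa\in(0,\infty)$. The labeled share is $\lambda=\kappa/(1+\kappa)$, and $\eps=1-\lambda$. The population log-likelihood is
\[
\mathcal L(\theta)=\lambda\int(g_0\log f_0+g_1\log f_1)+\eps\int g\log(f_0+f_1).
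\]

\subsection{The MEM Algorithm}

Let $\mP$ denote the polynomials of degree at most two on $\mathbb R^p$. The E-step computes $\pi=f_1/(f_0+f_1)$. The M-step matches masses, first moments and second moments. That is, the updated components $f_0^+,f_1^+$ are determined by
\begin{equation}\label{M}
\int Tf_1^+=\int T(\lambda g_1+\eps\pi g),\qquad
\int Tf_0^+=\int T\{\lambda g_0+\eps(1-\pi)g\},\qquad T\in\mP .
\end{equation}
The fixed points of this map are the stationary points of $\mathcal L$. The sample algorithm replaces $g_0,g_1$ by their labeled empirical versions, $g$ by its unlabeled empirical version, and $\lambda$ by $m/(N+m)$. Li et al.\ (2024) center the covariance update at the previous mean. That variant has the same fixed points, and we work with the usual form \eqref{M}.

We say that a population algorithm \emph{converges globally} if $\theta^\circ$ is its only fixed point and, from every initial value, its iterates satisfy
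\[
\limsup_{t\to\infty}\|\theta^{(t)}-\theta^\circ\|^{1/t}\le(1+\kappa)^{-1}.
\]

\subsection{Numerical Convergence Analysis}

Our first theorem identifies the threshold. It is proved in Appendices A.2--A.5.

\begin{theorem}\label{T1}
(i) For every $\kappa>1$ there is $\alpha_0(\kappa)>0$ such that, for all $\alpha\le\alpha_0(\kappa)$, all $p$ and all $\gamma_0,\gamma_1$, the population MEM algorithm converges globally.

(ii) Let $\kappa<1$ and $\alpha\in(0,1)$. Take $\gamma_0=N(0,I_p)$ and $\gamma_1=N(0,2I_p)$ with $p\ge p_0(\kappa,\alpha)$. Then $\mathcal L$ has a strict local maximum that attracts an open set of initial values. Its classification rule errs with probability at least $1-e^{-cp}$, where $c=c(\kappa,\alpha)>0$.
\end{theorem}

Three points deserve comment. First, $\alpha_0(\kappa)$ does not depend on the dimension, the separation or the condition numbers. These may vary with $\alpha$ in any way. For example, the rare class may have variance of order $1/\alpha$ or more, in which case it distorts the fitted major component substantially.

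Second, the threshold is a global phenomenon. The Jacobian of the population map at $\theta^\circ$ has spectral radius at most $(1+\kappa)^{-1}$ for every $\kappa>0$; see Appendix A.4. A local calculation therefore cannot detect the change at $\kappa=1$.

Third, the proof of part (i) has two halves. Proposition \ref{P2} shows that, when $\kappa>1$, no fixed point gives the rare class a substantial weight. Proposition \ref{P1} shows that, for any $\kappa>0$, a fixed point with a small weight is the truth. Only the first half needs $\kappa>1$. This suggests enforcing its conclusion directly.

\section{Learning with a Small Labeled Share}

\subsection{The Capped MEM Algorithm}

Suppose that we know a number $\ba$ with $4\alpha\le\ba\le1/2$. We keep the M-step \eqref{M} and replace the E-step by
\begin{equation}\label{cap}
\pi=\frac{e^{-\tau}f_1}{f_0+e^{-\tau}f_1},\qquad
\text{where $\tau\ge0$ is the smallest number for which }\int\pi g\le\ba .
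\end{equation}
Computing $\tau$ requires one monotone equation in one variable to be solved. The idea of constraining the E-step is not new. It rests on the variational view of Neal and Hinton (1998), and \eqref{cap} is an instance of the posterior regularization of Ganchev et al.\ (2010). The Sinkhorn EM algorithm of Mena et al.\ (2020) imposes known class masses exactly, and they analyze it for a symmetric univariate mixture. Our contribution is the following guarantee.

\subsection{Numerical Convergence Analysis}

\begin{theorem}\label{T2}
There is an absolute constant $C_0$ with the following property. Let $\kappa>0$ and $4\alpha\le\ba\le1/2$.

(i) If $\ba\le(\lambda/2)^{C_0}$, then the population capped MEM algorithm converges globally, for all $p$ and all $\gamma_0,\gamma_1$.

(ii) If $\kappa\le\ba$, then it fails to converge to $\theta^\circ$ from some initial value when $\gamma_0=N(0,I_p)$, $\gamma_1=N(0,2I_p)$ and $p$ is large enough.
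\end{theorem}

With $\ba=4\alpha$, a labeled share of $2(4\alpha)^{1/C_0}$ suffices, and this tends to zero with $\alpha$. Part (ii) shows that a polynomial dependence cannot be avoided. The cap is inactive near $\theta^\circ$, so it changes neither the target nor the local rate.

The theorem also says something about the uncapped algorithm. A fixed point of MEM with $w\le\eps\ba$ has $\int\pi g\le\ba$, so it is a fixed point of the capped algorithm. Hence every wrong solution can be recognized from its fitted weight.

\begin{corollary}\label{C1}
Let $\kappa>0$, $\ba=(\lambda/2)^{C_0}$ and $\alpha\le\ba/4$. Every fixed point of the population MEM algorithm other than $\theta^\circ$ has $w>\eps\ba$.
\end{corollary}

\subsection{Finite Samples}

\begin{corollary}\label{C2}
Fix $p,\alpha,\gamma_0,\gamma_1$ and $\kappa$ (and $\ba$, if it is used) satisfying Theorem \ref{T1}(i) or Theorem \ref{T2}(i). Almost surely, for all large $N$, the semi-supervised maximum likelihood estimator (MLE) exists and is unique. Moreover, the corresponding sample algorithm converges to it from every initial value.
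\end{corollary}

The required sample size depends on the model. Unlike the two theorems, this corollary is not uniform in $\alpha$ or $p$.

\section{An Analytical Example}

Take $\gamma_0=N(0,I_p)$ and $\gamma_1=N(0,2I_p)$. Suppose that the E-step gives component 1 a mass $b\le1-\alpha$ of unlabeled \emph{major} observations, and gives all unlabeled \emph{rare} observations to component 0. Suppose also that $|X|^2/p$ equals its class mean, which is nearly true for large $p$. The M-step then returns zero means, weight $\bar w$ and covariances $v_jI_p$, where
\begin{equation}\label{hard}
\bar w=\lambda\alpha+\eps b,\qquad v_1=1+\frac{\lambda\alpha}{\bar w},\qquad v_0=1+\frac{\eps\alpha}{1-\bar w}.
\end{equation}
Both variances lie in $(1,2)$, and
\[
v_1<v_0\quad\Longleftrightarrow\quad\kappa<b/(1-\alpha).
\]
In that case component 1 resembles the major class more than component 0 does. The next E-step therefore repeats the wrong assignment. Without a cap, $b=1-\alpha$ and the trap exists when $\kappa<1$. With a cap, $b=\ba$ and it exists when $\kappa\le\ba$. Appendix A.5 turns this calculation into a proof.

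\section{Concluding Remarks}

For two Gaussian classes with all parameters unknown, the worst-case labeled share needed by population MEM tends to one half as $\alpha\to0$. A cap on the posterior mass reduces it to a power of the cap.

Several questions remain. First, we have not settled the boundary case $\kappa=1$ or the threshold for a fixed $\alpha$. Second, we have not optimized $C_0$, and Theorem \ref{T2}(ii) leaves open whether a share of order $\ba$ suffices up to logarithms. Third, our rate is asymptotic in $t$, and we do not bound the length of the initial phase. Lastly, it would be useful to have a version of Corollary \ref{C2} in which $\alpha$ decreases with $N$.

\appendix
\section{Proofs}

Unless stated otherwise, $c$ and $C$ are positive absolute constants. We write $x_\pm=\max(\pm x,0)$, and $\preceq$ for the semidefinite order.

\subsection{Two Lemmas on Gaussian Quadratics}

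For a Gaussian law $\gamma$, let $\|T\|_\gamma$ be the $L^2(\gamma)$ norm. Let $\|Z\|_{\psi}=\inf\{A>0:E_\gamma e^{|Z|/A}\le2\}$. We use two standard results. Gaussian hypercontractivity states that $\|T\|_{L^r(\gamma)}\le(r-1)\|T\|_\gamma$ for $T\in\mP$ and $r\ge2$ (Janson, 1997, Chapter 5). The Gaussian Poincar\'e inequality states that $\Var_\gamma T\le\|\Cov(\gamma)\|_{\rm op}E_\gamma|\nabla T|^2$.

\begin{lemma}\label{L1}
Let $T\in\mP$.
\begin{enumerate}
\item[(a)] We have $\|T\|_\psi\le C\|T\|_\gamma$ and $E_\gamma\{T(e^T-1)\}\ge c\|T\|_\gamma\min(1,\|T\|_\gamma)$. If $\|T\|_\gamma\le c$, then $\|e^T-1\|_{L^4(\gamma)}\le C\|T\|_\gamma$.
\item[(b)] If the Hessian of $T$ has operator norm at most $1/2$ in coordinates where $\gamma$ is standard, then $\log E_\gamma e^{T-E_\gamma T}\le\Var_\gamma T$.
\item[(c)] If $\phi$ is standard normal and $E_\gamma zz^\top\preceq sI$ with $s\ge1$, then $\Var_\gamma T\le4s^2\Var_\phi T$.
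\item[(d)] If $0\le\omega\le1$ and $E_\gamma\omega\le\beta\le1/e$, then $E_\gamma(\omega|Z|)\le3\|Z\|_\psi\,\beta\log(1/\beta)$.
\item[(e)] A Gaussian vector $\xi\in\mathbb R^n$ satisfies $Ee^{-|\xi|^2/2}\le\det(I+E\xi\xi^\top)^{-1/2}$. If $E\xi\xi^\top\preceq I$, then $Ee^{|\xi|^2/4}\le e^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first claim follows from hypercontractivity. The last follows from the first and $|e^t-1|\le|t|e^{|t|}$. By the Paley--Zygmund inequality, $|T|\ge\|T\|_\gamma/2$ with probability at least $c$. Since $t(e^t-1)\ge c|t|\min(1,|t|)$, the second claim follows.

(b) Write $T-E_\gamma T=\sum_i\{b_iz_i+a_i(z_i^2-1)\}$ with $|a_i|\le1/4$. The left side is
\[
\sum_i\Big\{\frac{b_i^2}{2-4a_i}-a_i-\frac12\log(1-2a_i)\Big\}\le\sum_i(b_i^2+2a_i^2).
\]

(c) If $\nabla T=b+2Az$, then $\Var_\gamma T\le s(2|b|^2+8s\|A\|_F^2)$, while $\Var_\phi T=|b|^2+2\|A\|_F^2$.

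(d) Apply $t\le\log(1/\beta)+\beta e^t$ with $t=|Z|/\|Z\|_\psi$.

(e) Let $\xi\sim N(\mu,S)$. The first expectation is $\det(I+S)^{-1/2}e^{-q/2}$ with $q=\mu^\top(I+S)^{-1}\mu$. Now use $e^q\ge1+q$ and $\det(I+S)(1+q)=\det(I+S+\mu\mu^\top)$. The second expectation is
\[
\det(I-S/2)^{-1/2}\exp\{\mu^\top(I-S/2)^{-1}\mu/4\}\le2^{n/2}e^{n/2}.\qedhere
\]
\end{proof}

The next lemma is the main tool for Theorem \ref{T2}. Suppose that $\phi$ is fitted to a reweighted Gaussian class plus arbitrary contamination. The lemma says that a competing Gaussian can beat $\phi$ by much on that class only if it loses on the contamination.

\begin{lemma}\label{L2}
Let $\phi,\gamma$ be Gaussian densities, $\rho>0$, $\omega$ a function with values in $[\lambda,1]$, and $\nu$ a nonnegative measure. Suppose that
\begin{equation}\label{match}
E_\phi T=\rho E_\gamma(\omega T)+\int T\,d\nu\qquad\text{for all }T\in\mP .
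\end{equation}
For any Gaussian density $\phi'$, put $U=\log(\phi'/\phi)$. Then there is a function $Z\ge0$, with $\|Z\|_\psi\le C\lambda^{-4}$ under $\gamma$, such that
\[
\lambda\rho\,U_+\le\int U_-\,d\nu+Z\qquad\text{pointwise.}
\]
\end{lemma}

\begin{proof}
Choose coordinates $z$ in which $\phi$ is standard and $\phi'$ has mean $(m_i)$ and precision matrix $\mathrm{diag}(b_i)$. Put $a=\rho E_\gamma\omega$. Then $\lambda\rho\le a\le\min(\rho,1)$, the mass of $\nu$ is $1-a$, and $E_\gamma zz^\top\preceq(\lambda\rho)^{-1}I$. We have
\[
U=\sum_i\tfrac12\{z_i^2-b_i(z_i-m_i)^2+\log b_i\}=U'+U'',
\]
where $U'$ collects the terms with $b_i\le B:=(40/\lambda)^2$.

\emph{Terms with $b_i\le B$.} Sums in this paragraph run over these terms. Let
\[
K=-E_\phi U'=\tfrac12\sum(b_i-1-\log b_i+b_im_i^2).
\]
Since $b-1-\log b\ge(b-1)^2/(2B)$ for $b\le B$, we have
\[
\Var_\phi U'=\sum\{(1-b_i)^2/2+b_i^2m_i^2\}\le2BK.
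\]
Lemma \ref{L1}(c) gives $\rho^2\Var_\gamma U'\le8BK/\lambda^2$. Hence $\rho|\Cov_\gamma(\omega,U')|\le\sqrt{2BK}/\lambda\le K/2+B/\lambda^2$. With $F=a(U'-E_\gamma U')$, equation \eqref{match} yields
\[
aU'+\int U'd\nu=F-K-\rho\Cov_\gamma(\omega,U')\le B/\lambda^2+(F-K/2)_+=:Z' .
\]
In coordinates where $\gamma$ is standard, the Hessian of $F$ has norm at most $B/\lambda$. Lemma \ref{L1}(b) with $t=\lambda^2/(16B)$ gives $E_\gamma e^{t(F-K/2)}\le1$. Thus $\|Z'\|_\psi\le C\lambda^{-4}$.

\emph{Terms with $b_i>B$.} Let there be $n$ of these, with coordinates $z''$. Put $y_i=\sqrt{b_i}(z_i-m_i)$, $M=\int yy^\top d\nu$ and $\Lambda=\frac12\sum\log b_i\ge\frac n2\log B$. Since $\int|z''|^2d\nu\le n$,
\[
aU''+\int U''d\nu\le\tfrac a2|z''|^2+\big(\tfrac n2+\Lambda-\tfrac a2|y|^2-\tfrac12\tr M\big)=:Y_1+Y_2 .
\]
Take $t=\lambda/2$. Lemma \ref{L1}(e) gives $E_\gamma e^{tY_1}\le e^n$. By \eqref{match},
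\[
aE_\gamma yy^\top+M\succeq\lambda E_\phi yy^\top\succeq\lambda\,\mathrm{diag}(b_i).
\]
Also $\det(I+P)e^{\tr P'}\ge\det(I+P+P')$ for $P,P'\succeq0$. Lemma \ref{L1}(e) therefore gives
\[
E_\gamma e^{-t(a|y|^2+\tr M)/2}\le\det\{t\lambda\,\mathrm{diag}(b_i)\}^{-1/2}=(t\lambda)^{-n/2}e^{-\Lambda}.
\]
By the Cauchy--Schwarz inequality,
\[
\big\{E_\gamma e^{t(Y_1+Y_2)/2}\big\}^2\le\big(2e^{5/2}\lambda^{-2}B^{-(1-\lambda/2)}\big)^{n/2}\le1.
\]
The last step uses $B^{1-\lambda/2}\ge40\lambda^{\lambda-2}\ge27\lambda^{-2}$. Hence $Z''=(Y_1+Y_2)_+$ has $\|Z''\|_\psi\le4/\lambda$.

Adding the two bounds gives $aU\le\int U_-d\nu+Z'+Z''$. Since $a\ge\lambda\rho$, the lemma follows.
\end{proof}

\subsection{Fixed Points with a Small Weight}

\begin{proposition}\label{P1}
If $C_0$ is large enough and $4\alpha\le\ba\le(\lambda/2)^{C_0}$, then $\theta^\circ$ is the only fixed point of the population capped MEM algorithm.
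\end{proposition}

\begin{proof}
The truth is a fixed point because $\int\pi g=\alpha<\ba$ there. Now take any fixed point. It has $\lambda\alpha\le w\le\ba$. Put $\beta=\ba$ if $\tau>0$, and $\beta=\max(\alpha,w)$ if $\tau=0$. In both cases $\alpha,w\le\beta\le\ba$. Let $\eta=\beta\log(1/\beta)$.

We write $x\lesssim y$ for $x\le(2/\lambda)^Cy$. By taking $C_0$ large, we make any quantity that is $\lesssim\beta^{1/4}$ smaller than any prescribed absolute constant. This is done finitely many times.

The contaminations of the two components are
\[
\nu_1=\eps\pi g_0,\qquad\nu_0=\eps(1-\pi)g_1,
\]
and each has mass at most $\beta$. By \eqref{M}, $f_1$ has the same integrals over $\mP$ as $(\lambda+\eps\pi)g_1+\nu_1$. Likewise, $f_0$ has the same integrals as $(1-\eps\pi)g_0+\nu_0$. So Lemma \ref{L2} applies to both components after division by their weights. For component 1, integration against $\gamma_1$ gives
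\begin{equation}\label{H1}
\int U_+g_1\lesssim\int U_-\nu_1+\beta\qquad\text{for every }U=\log(\phi'/\phi_1)\text{ with $\phi'$ Gaussian.}
\end{equation}

\emph{Step 1: the log-ratio $\ell$.} Put $H=\int\ell_+\nu_1$. Taking $U=-\ell$ in \eqref{H1} gives $\int\ell_-\nu_0\lesssim H+\beta$. Lemma \ref{L2} for component 0, with $U=\ell$, then gives $\ell_+\lesssim H+\beta+Z$, where $\|Z\|_\psi\lesssim1$ under $\gamma_0$. Integrating against $\nu_1$ and using Lemma \ref{L1}(d), we get $H\lesssim\beta H+\eta$. Consequently,
\begin{equation}\label{H}
H\lesssim\eta,\qquad\|\ell_+\|_\psi\lesssim1\ \text{ under }\gamma_0 .
\end{equation}
Write $\pi=1/(1+e^{t_0-\ell})$, where $t_0=\tau+\log(w_0/w)>0$. We claim that $\alpha t_0\lesssim\eta$. If $\tau=0$, this follows from $w\ge\lambda\alpha$. If $\tau>0$, then $\int\pi g=\beta\ge4\alpha$, so
\[
\beta/2\le E_{\gamma_0}\pi\le P_{\gamma_0}(\ell>t_0/2)+e^{-t_0/2}.
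\]
Together with \eqref{H}, this gives $t_0\lesssim\log(1/\beta)$, and the claim follows.

\emph{Step 2: the major component is nearly correct.} Use coordinates $z$ in which $\phi_0$ is standard and $\gamma_0=N(b,S)$. Put $\rho=(1-\alpha)/w_0\in[1/2,2]$ and $\Gamma=\rho(S+bb^\top-I)$, and define
\[
T_0=1-\rho-\rho b^\top z-\tfrac12(z^\top\Gamma z-\tr\Gamma),\qquad
\delta^2=\|T_0\|_{\phi_0}^2=(1-\rho)^2+\rho^2|b|^2+\tfrac12\|\Gamma\|_F^2 .
\]
Direct calculation gives $\int T_0(f_0-g_0)=w_0\delta^2$. By \eqref{M}, $\rho(S+bb^\top)\preceq I/\lambda$ and $\rho\le1/\lambda$. Hence $\|\Gamma\|_{\rm op}\le(2/\lambda)\min(1,\delta)$.

Suppose $\delta>0$, and set
\[
T=\frac{\lambda T_0}{4\min(1,\delta)},\qquad D=\max(\delta,\delta^2),\qquad J=\log E_{\phi_0}e^T.
\]
The Hessian of $T$ has norm at most $1/2$, and $\|T\|_{\phi_0}^2\le1+D$. By \eqref{M},
\begin{equation}\label{force}
\tfrac14\lambda w_0D=\int T(f_0-g_0)=\int T\nu_0-\int T\nu_1 .
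\end{equation}
Lemma \ref{L1}(b) and Jensen's inequality give $|J|\lesssim1+D$. The first equality in \eqref{force} bounds the mean of $T$ under $\gamma_0$, and Lemma \ref{L1}(c) bounds its variance. Thus $\|T\|_{\gamma_0}\lesssim1+D$. Lemma \ref{L1}(a) and (d) then give
\[
\int|T|\nu_1\lesssim\eta(1+D).
\]
To bound $\int T\nu_0$, note that $x_+\min(1,e^{-y})\le(x-y)_++1$ for all real $x,y$. Apply this with $x=T$ and $y=\ell-t_0$. The function $U=T-J-\ell$ equals $\log(\phi'/\phi_1)$ for the Gaussian density $\phi'=\phi_0e^{T-J}$. By \eqref{H1} and Step 1,
\[
\int T\nu_0\le\int U_+g_1+\alpha(|J|+t_0+1)
\lesssim\int(\ell_++|T|+|J|)\nu_1+\eta(1+D)\lesssim\eta(1+D).
\]
Now \eqref{force} reads $D\lesssim\eta(1+D)$, so $\delta\lesssim\eta$. This is trivially true if $\delta=0$.

In particular $\delta$ is small, and $|\rho-1|+|b|+\|S-I\|_F\le C\delta$. Let $u_0=\log(g_0/f_0)\in\mP$. Under $\phi_0$, its mean is $\log\rho-\KL(\phi_0\|\gamma_0)$ and its variance is $|S^{-1}b|^2+\frac12\|I-S^{-1}\|_F^2$. Therefore
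\begin{equation}\label{u0}
\|u_0\|_{\phi_0}\le C\delta\lesssim\eta .
\end{equation}

\emph{Step 3: the rare component is nearly correct, and the cap is inactive.} Let $\tilde f=e^{-\tau}f_1$, $\tilde w=e^{-\tau}w\le\beta$ and $u_1=\log(g_1/\tilde f)\in\mP$. We have $\pi f_0=(1-\pi)\tilde f\le\tilde f$. So for any function $F$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\int F^2\pi f_0\le\tilde w\|F\|_{\phi_1}^2,\qquad
\int F^2\pi f_0\le\tilde w^{1/2}\|F\|^2_{L^4(\phi_0)} .
\end{equation}
If $\tau>0$, then \eqref{u0} and Lemma \ref{L1}(a) give
\[
\beta\le\alpha+\int\pi f_0+\int\pi|e^{u_0}-1|f_0\le\beta/4+\tilde w+C\|u_0\|_{\phi_0}\beta^{1/2}.
\]
Hence $\tilde w>\beta/2\ge2\alpha$ in that case. If $\tau=0$, then $\tilde w=w\ge\lambda\beta$. In both cases $\beta\lesssim\tilde w$.

Substitute $\pi g=\tilde f+\pi(g_1-\tilde f)+\pi(g_0-f_0)$ into \eqref{M}, and take $T=u_1$. We obtain
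\[
\int(\lambda+\eps\pi)u_1(g_1-\tilde f)=(e^\tau-1)\int u_1\tilde f-\eps\int u_1(e^{u_0}-1)\pi f_0 .
\]
On the left, $u_1(g_1-\tilde f)=u_1(e^{u_1}-1)\tilde f$ is nonnegative. The first term on the right vanishes if $\tau=0$. If $\tau>0$, it is negative, because $\int u_1\tilde f\le\tilde w\log(\alpha/\tilde w)$ by Jensen's inequality. Lemma \ref{L1}(a) and \eqref{CS} thus give
\[
c\lambda\tilde w\|u_1\|_{\phi_1}\min(1,\|u_1\|_{\phi_1})\le C\tilde w^{3/4}\|u_1\|_{\phi_1}\|u_0\|_{\phi_0}.
\]
Since $\tilde w^{-1/4}\|u_0\|_{\phi_0}\lesssim\beta^{1/2}$, we conclude that
\begin{equation}\label{u1}
\|u_1\|_{\phi_1}\lesssim\tilde w^{-1/4}\|u_0\|_{\phi_0}\lesssim\beta^{1/2}.
\end{equation}
Hence $\alpha/\tilde w=E_{\phi_1}e^{u_1}>1/2$. This rules out $\tau>0$, so $\tilde f=f_1$ and $\tilde w=w$.

\emph{Step 4: both components are correct.} The same substitution for component 0, with $T=u_0$, gives
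\[
\int(1-\eps\pi)u_0(g_0-f_0)=-\eps\int u_0(e^{u_1}-1)\pi f_0 .
\]
Apply Lemma \ref{L1}(a), the second bound in \eqref{CS} to $u_0$, and the first to $e^{u_1}-1$. This yields $\|u_0\|_{\phi_0}\lesssim w^{3/4}\|u_1\|_{\phi_1}$. Combined with \eqref{u1}, it gives $\|u_0\|_{\phi_0}\lesssim\beta^{1/2}\|u_0\|_{\phi_0}$. Therefore $u_0=0$, and then $u_1=0$.
\end{proof}

\subsection{Fixed Points with a Large Weight}

\begin{proposition}\label{P2}
Let $\kappa>1$ and $w_*>0$. If $\alpha$ is smaller than a constant depending only on $\kappa$ and $w_*$, then every fixed point of the population MEM algorithm has $w\le w_*$.
\end{proposition}

\begin{proof}
Suppose that a fixed point has $w>w_*$. Let $W=E_{\gamma_0}\pi$ and $V=1-W$. Split the major class into the probability densities $Q=\pi\gamma_0/W$ and $R=(1-\pi)\gamma_0/V$. We shall compute $E_Q\ell$ exactly and then bound it from above. First, $Q/R=(Vw/Ww_0)e^\ell$, so
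\begin{equation}\label{exact}
E_Q\ell=\KL(Q\|R)+\log(1/V)+\log(Ww_0/w).
\end{equation}

By \eqref{M}, $|w-\eps W|\le\alpha$. Thus $W\ge w_*/2$ for small $\alpha$. Note that
\[
w_0-V-w/\kappa=W-w/\lambda,\qquad w_0-(1-W/2)=W/2-w.
\]
Since $\eps<1/2<\lambda$, we can fix $\eta\in(0,1)$, depending only on $\kappa$ and $w_*$, such that for all small $\alpha$,
\begin{equation}\label{slack}
V+w/\kappa+3\eta\le w_0,\qquad1-W/2+\eta\le w_0,\qquad y_0:=\alpha/\eta\le\eta/2 .
\end{equation}

\emph{Step 1: quadratic forms.} Give the affine functions $v$ on $\mathbb R^p$ the norm $(E_Qv^2)^{1/2}$. Define three quadratic forms by their values on unit vectors:
\[
A_j(v)=E_{\phi_j}v^2-1\quad(j=0,1),\qquad\Delta(v)=E_Rv^2-1 .
\]
Let $h(t)=\log t+1/t-1$ and $k(t)=h(1/t)=t-1-\log t$. Put $\hat x=(1,x^\top)^\top$ and $M_j=E_{\phi_j}\hat x\hat x^\top$. Then $-2\log\phi_j=\hat x^\top M_j^{-1}\hat x+\log\det M_j$, up to a common constant. It follows that
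\begin{equation}\label{trace}
2E_Q\ell=\tr\,h(I+A_0)-\tr\,h(I+A_1).
\end{equation}

Let $\omega=\lambda+\eps\pi$. Taking $T=v^2-1$ in \eqref{M}, for a unit vector $v$, gives
\begin{equation}\label{forms}
wA_1(v)=\alpha E_{\gamma_1}\{\omega(v^2-1)\},\qquad
w_0A_0(v)=(1-\alpha)V\Delta(v)+\alpha E_{\gamma_1}\{(1-\omega)(v^2-1)\}.
\end{equation}
Put $n_v=E_{\gamma_1}v^2$, $\omega_v=E_{\gamma_1}(\omega v^2)/n_v\in[\lambda,1]$ and $\zeta(v)=\Cov_{\gamma_1}(\omega,v^2)/n_v$. The two expectations in \eqref{forms} are $\omega_v(n_v-1)+\zeta(v)$ and $(1-\omega_v)(n_v-1)-\zeta(v)$. With $s_v=(1-\omega_v)/\omega_v\in[0,1/\kappa]$, we obtain
\begin{equation}\label{key}
w_0A_0(v)=(1-\alpha)V\Delta(v)+s_vwA_1(v)-\alpha(1+s_v)\zeta(v).
\end{equation}
Let $\zeta_i$ be the eigenvalues of the form $\Cov_{\gamma_1}(\omega,v^2)$ relative to $E_{\gamma_1}v^2$. Bessel's inequality for the Hermite polynomials of degrees one and two gives $\sum\zeta_i^2\le2\Var_{\gamma_1}\omega\le1/2$.

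\emph{Step 2: counting eigenvalues.} For $y>0$, let $n^+(A,y)$ count the eigenvalues of $A$ above $y$, and let $n^-(A,y)$ count those below $-y$. Let $n_\zeta(y)=\#\{i:|\zeta_i|>\eta y/\alpha\}$.

There is a subspace of codimension at most $n^+(A_1,y)+n^+(\Delta,y)+n_\zeta(y)$ whose unit vectors satisfy $A_1\le y$, $\Delta\le y$ and $\alpha|\zeta|\le\eta y$. By \eqref{key} and \eqref{slack}, $A_0\le y$ on these vectors. The Courant--Fischer theorem now gives the first inequality below, and the second follows in the same way. The third uses \eqref{slack} and the bound $w_0A_0\ge(1-\alpha)V\Delta-\alpha$ from \eqref{forms}.
\begin{align*}
n^+(A_0,y)&\le n^+(A_1,y)+n^+(\Delta,y)+n_\zeta(y),&&y>0,\\
n^-(A_0,y)&\le n^-(A_1,y)+n^-(\Delta,(1+\eta)y)+n_\zeta(y),&&0<y\le y_0,\\
n^-(A_0,y)&\le n^-(\Delta,(1-W/2)y/V),&&y>y_0 .
\end{align*}
For $A=A_0$ and $A=A_1$,
\[
\tr\,h(I+A)=\int_0^\infty n^+(A,y)\frac{y\,dy}{(1+y)^2}+\int_0^1n^-(A,y)\frac{y\,dy}{(1-y)^2}.
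\]
Also, $n_\zeta(y)=0$ for $y>y_0$, and $y_0\le1/2$. Integrating the three inequalities and using \eqref{trace}, we get
\begin{equation}\label{cost}
2E_Q\ell\le\sum_ic_i+2\alpha^2/\eta^2 .
\end{equation}
Here $c_i$ is the contribution of the eigenvalue $\Delta_i$ of $\Delta$. If $\Delta_i\ge0$, it is $h(1+\Delta_i)$. If $\Delta_i<0$, it is at most $\max\{h(1-y_1),h(1-y_2)\}$, where
\[
y_1=\min\Big(y_0,\frac{|\Delta_i|}{1+\eta}\Big),\qquad y_2=\frac{V|\Delta_i|}{1-W/2}.
\]

\emph{Step 3: a scalar inequality.} Let $d_i$ be the eigenvalues of $E_Qv^2$ relative to $E_{\gamma_0}v^2$. Since $\gamma_0=WQ+VR$, those of $E_Rv^2$ are $r_i=(1-Wd_i)/V>0$, and $\Delta_i=r_i/d_i-1$. We claim that
\begin{equation}\label{scalar}
c_i\le G_i:=k(d_i)/V+k(r_i)/W .
\end{equation}
Drop the index, and write $d=1+x$ and $r=1-x'$, where $x'=Wx/V$. The case $x=0$ is trivial. Otherwise,
\[
G=k(d)+k(r)+\frac{x'}{x}k(d)+\frac{x}{x'}k(r),\qquad
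h\Big(\frac{1-z}{d}\Big)=k(d)+h(1-z)+\frac{xz}{1-z}\quad(z<1).
\]
We also use the elementary bounds
\[
k(t)\ge\frac{(t-1)^2}{2\max(1,t)},\qquad h(1-y)\le\frac{y^2}{2(1-y)^2}\quad(0\le y<1).
\]

If $d<1$, then $r>1$ and $c_i=h(r/d)$, so we take $z=x'$. We have $h(r)\le k(r)$. Each of the last two terms of $G$ is at least $xx'/(2r)$. This proves \eqref{scalar} in this case.

If $d>1$, then $0<x'<1$ and $|\Delta_i|=x/(Vd)$. We have $1-y_2=(1-z)/d$ with $z=Wx/(2-W)\le x'/2$. Thus $h(1-z)\le2z^2\le x'^2/2\le k(r)$. Moreover,
\[
k(r)=\sum_{j\ge2}\frac{x'^j}{j}\ge\frac{x'^2}{2-x'},\qquad\text{so}\qquad\frac{xz}{1-z}\le\frac{xx'}{2-x'}\le\frac{x}{x'}k(r).
\]
Hence $h(1-y_2)\le G$. Finally, $y_1\le\eta/(1+\eta)$, and therefore
\[
h(1-y_1)\le\frac{\Delta_i^2}{2}=\frac{x^2}{2V^2d^2}\le\frac{x^2}{2Vd}+\frac{x'^2}{2W}\le G .
\]
This completes the proof of \eqref{scalar}.

\emph{Step 4: entropy.} Among laws with given first and second moments, the Gaussian law has the smallest divergence from $\gamma_0$. So $\frac12\sum k(d_i)\le\KL(Q\|\gamma_0)$ and $\frac12\sum k(r_i)\le\KL(R\|\gamma_0)$. Hence
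\[
\frac12\sum G_i\le\frac{\mathcal I}{WV},\qquad\text{where }\ \mathcal I=W\KL(Q\|\gamma_0)+V\KL(R\|\gamma_0).
\]
Direct calculation gives $\mathcal I-WV\,\KL(Q\|R)=E_R\,\chi(Q/R)$, where
\[
\chi(t)=W^2t\log t-(Wt+V)\log(Wt+V)+WV(t-1).
\]
Here $\chi'(1)=0$ and $\chi''(t)=W^2V(1-t)/\{t(Wt+V)\}$. So $\chi$ is nonincreasing, and $\chi\le\chi(0)=V\log(1/V)-WV$. Using $V\log(1/V)\le W$, we obtain
\[
\frac{\mathcal I}{WV}\le\KL(Q\|R)+\frac{\log(1/V)}{W}-1\le\KL(Q\|R)+\log(1/V).
\]
Combining this with \eqref{exact}, \eqref{cost} and \eqref{scalar} gives $\log(Ww_0/w)\le\alpha^2/\eta^2$. On the other hand,
\[
\frac{Ww_0}{w}\ge\frac{\lambda-\alpha}{\eps+2\alpha/w_*},
\]
and the right side tends to $\kappa>1$ as $\alpha\to0$. This is a contradiction for small $\alpha$.
\end{proof}

\subsection{Proofs of Theorem \ref{T1}(i), Theorem \ref{T2}(i) and Corollary \ref{C2}}

\emph{Uniqueness.} For Theorem \ref{T2}(i), this is Proposition \ref{P1}, which also gives Corollary \ref{C1}. For Theorem \ref{T1}(i), take $\ba=(\lambda/2)^{C_0}$. Apply Proposition \ref{P2} with $w_*=\eps\ba$, and then Corollary \ref{C1}.

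\emph{Convergence.} This is the classical ascent argument (Wu, 1983). For a measure $q$, let $M(q)=\int\hat x\hat x^\top q$. After one step, the iterates lie in the compact parameter set
\[
\mathcal K=\{\theta:\lambda M(g_j)\preceq M(f_j)\preceq M(g),\ j=0,1\}.
\]
Define
\[
\mathcal E(\theta,\pi)=\lambda\sum_{j}\int g_j\log f_j+\eps\int g\Big\{\pi\log\frac{f_1}{\pi}+(1-\pi)\log\frac{f_0}{1-\pi}\Big\}.
\]
The E-step maximizes $\mathcal E$ over $\pi$. In the capped case it does so subject to $\int\pi g\le\ba$, with multiplier $\eps\tau$. The M-step is the unique maximizer over $\theta$. Hence $\Phi(\theta)=\max_\pi\mathcal E(\theta,\pi)$ strictly increases under the algorithm, except at fixed points.

The mass $\int\pi g$ is continuous in $(\theta,\tau)$ and strictly decreasing in $\tau$. So $\tau$, $\Phi$ and the iteration map are continuous in $\theta$. Every limit point of the iterates is therefore a fixed point, and the iterates converge to $\theta^\circ$.

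\emph{Rate.} The cap is inactive near $\theta^\circ$. Let $\mathcal S$ be a minimal sufficient statistic of the exponential family for $(X,Y)$. In the coordinates $E_\theta\mathcal S$, the Jacobian at $\theta^\circ$ is
\[
\eps\,E\{\Cov(\mathcal S\mid X)\}\,\Cov(\mathcal S)^{-1}.
\]
This is the missing information formula of Dempster et al.\ (1977). Since $0\preceq E\{\Cov(\mathcal S\mid X)\}\preceq\Cov(\mathcal S)$, the eigenvalues lie in $[0,\eps]$. As $\eps=(1+\kappa)^{-1}$, the stated rate follows.

\emph{Corollary \ref{C2}.} All statements in this part hold almost surely for large $N$. By the law of large numbers, the sample maps send every $\theta$ into the compact set
\[
\mathcal K'=\{\theta:\lambda M(g_j)/2\preceq M(f_j)\preceq2M(g),\ j=0,1\}.
\]
The uniform law of large numbers applies on $\mathcal K'$ times any bounded range of $\tau$. By strict monotonicity in $\tau$, the sample value of $\tau$ converges uniformly on $\mathcal K'$, and so does the sample map. Hence all sample fixed points tend to $\theta^\circ$.

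On a small ball around $\theta^\circ$, the cap is inactive and the sample Jacobian also converges uniformly. The sample map is therefore a contraction there in a suitable norm. It follows that it has at most one fixed point in the whole parameter space. The ascent argument shows that this fixed point exists and attracts every initial value.

An uncapped step moves any $\theta$ into $\mathcal K'$ without decreasing the likelihood. So an MLE exists, and every MLE is an uncapped fixed point in $\mathcal K'$. The normalized likelihood converges uniformly on $\mathcal K'$ to $\mathcal L$, whose unique maximizer is $\theta^\circ$. Thus every MLE lies in the ball above, where the cap is inactive. It must equal the unique fixed point. \qed

\subsection{Proofs of Theorem \ref{T1}(ii) and Theorem \ref{T2}(ii)}

Here constants may depend on $\kappa,\alpha,\ba$, but not on $p$. Let $\bar\theta$ be the parameter \eqref{hard}, with $b=1-\alpha$ for Theorem \ref{T1} and $b=\ba$ for Theorem \ref{T2}. In both cases $1<v_1<v_0<2$. On $(1,2)$, the function $\log v+1/v$ increases and $\log v+2/v$ decreases. Hence, at $\bar\theta$,
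\begin{equation}\label{margin}
E_{\gamma_0}\ell\ge cp,\qquad E_{\gamma_1}\ell\le-cp .
\end{equation}

\emph{Theorem \ref{T1}(ii).} Let $\mathcal B$ be the closed ball around $\bar\theta$ of radius $\min(\bar w,1-\bar w)/2$, with the Frobenius norm on the covariances. Throughout $\mathcal B$, the means of $L=\log(f_1/f_0)$ under $\gamma_0$ and $\gamma_1$ differ from those in \eqref{margin} by $O(\sqrt p)$. Its variances are $O(p)$, and its Hessian has bounded operator norm.

For $t\in[0,1]$ we have $1-\pi\le e^{-tL}$ and $\pi\le e^{tL}$. Lemma \ref{L1}(b), with a small fixed $t$, gives for large $p$
\begin{equation}\label{wrong}
\sup_{\theta\in\mathcal B}\Big\{\int(1-\pi)g_0+\int\pi g_1\Big\}\le e^{-cp}.
\end{equation}
Moreover, $\nabla_\theta\pi=\pi(1-\pi)\nabla_\theta L$ and $|\nabla_\theta L|\le C(p+|x|^2)$. By the Cauchy--Schwarz inequality, the moments in \eqref{M} differ from those of $\bar\theta$ by at most $Cp^Ce^{-cp/2}$. Their derivatives in $\theta$ obey the same bound.

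So, for large $p$, MEM is a contraction of $\mathcal B$ into its interior, and its fixed point attracts all of $\mathcal B$. The likelihood strictly increases along every nonconstant trajectory, so this fixed point is a strict local maximum. By \eqref{wrong}, the rule $1\{\pi>1/2\}$ is correct with probability at most $2e^{-cp}$. Decreasing $c$ gives the stated bound.

\emph{Theorem \ref{T2}(ii).} Let $\mathcal N$ consist of the parameters with zero means and covariances proportional to $I_p$, whose weight and two variances lie within a small fixed distance of $\bar w,v_0,v_1$. Choose the distance so that \eqref{margin} holds throughout $\mathcal N$. Then $\theta^\circ\notin\mathcal N$.

The argument for \eqref{wrong} applies uniformly on $\mathcal N$ to the uncapped E-step, whose mass therefore tends to $1-\alpha>\ba$. So the cap is active for large $p$. Capping only decreases $\pi$, and hence $\int\pi g_1\to0$ and $\int\pi g_0\to\ba$, uniformly on $\mathcal N$.

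The function $\pi$ is radial, so the update again has zero means and covariances proportional to $I_p$. Also, $|X|^2/p$ tends in $L^2$ to $1$ under $\gamma_0$ and to $2$ under $\gamma_1$. The updated weight and variances thus converge uniformly to \eqref{hard}. For large $p$, the closed set $\mathcal N$ is invariant, and no trajectory starting in it converges to $\theta^\circ$. \qed

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Balanov, A. and Bendory, T. (2026). Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252.

Bing, X., Kong, D. and Li, B. (2025). Convergence and optimality of the EM algorithm under multi-component Gaussian mixture models. arXiv:2509.08237.

Daskalakis, C., Tzamos, C. and Zampetakis, M. (2017). Ten steps of EM suffice for mixtures of two Gaussians. \emph{COLT}.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. \emph{Journal of the Royal Statistical Society B}, 39, 1--38.

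Ganchev, K., Gra\c{c}a, J., Gillenwater, J. and Taskar, B. (2010). Posterior regularization for structured latent variable models. \emph{Journal of Machine Learning Research}, 11, 2001--2049.

Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. J. and Jordan, M. I. (2016). Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. \emph{NeurIPS}.

Li, X., Zhou, J. and Wang, H. (2024). Gaussian mixture model with rare events. arXiv:2405.16859.

Mena, G., Nejatbakhsh, A., Varol, E. and Niles-Weed, J. (2020). Sinkhorn EM: an expectation-maximization algorithm based on entropic optimal transport. arXiv:2006.16548.

Naim, I. and Gildea, D. (2012). Convergence of the EM algorithm for Gaussian mixtures with unbalanced mixing coefficients. \emph{ICML}.

Neal, R. M. and Hinton, G. E. (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In \emph{Learning in Graphical Models}, 355--368.

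Sula, E. and Zheng, L. (2022). On the semi-supervised expectation maximization. arXiv:2211.00537.

Wang, H. (2020). Logistic regression for massive data with rare events. \emph{ICML}.

Wang, T., Dobriban, E., Gataric, M. and Samworth, R. J. (2023). Sharp-SSL: selective high-dimensional axis-aligned random projections for semi-supervised learning. arXiv:2304.09154.

Wu, C. F. J. (1983). On the convergence properties of the EM algorithm. \emph{Annals of Statistics}, 11, 95--103.

Xu, J., Hsu, D. and Maleki, A. (2016). Global analysis of expectation maximization for mixtures of two Gaussians. \emph{NeurIPS}.

Zhou, M., Xu, W., Fazel, M. and Du, S. S. (2025). Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584.

\endgroup
\end{document}
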